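\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\corr}{corr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{A Short Proof of Continuity and Concentration for Network Maximal Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Feizi, Makhdoumi, Duffy, Kellis and M\'edard proved that the Network Maximal Correlation (NMC) of finite discrete variables depends continuously on their distribution, and deduced an exponential tail bound for its empirical estimate. We give a short proof of both results. Continuity follows from one chain of inequalities for the variance of a sum or difference of two functions. The tail bound then follows from Hoeffding's inequality and one union bound. The resulting statements are stronger than the original ones: the continuity constant is within a factor of two of the best possible, and the sufficient sample size is polynomial, rather than exponential, in the number of variables. We also show that the optimality criterion for Gaussian variables in the same paper is false as stated, and we record a valid replacement.
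\end{abstract}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{M}{easures} of dependence are defined from a distribution but are usually computed from samples, so one needs to know how they respond to errors in the distribution. For the Maximal Correlation (MC) of Hirschfeld \cite{hirschfeld}, Gebelein \cite{gebelein} and R\'enyi \cite{renyi}, such errors affect both the objective and the constraints of an optimization. The same is true of its multivariate extension by Feizi et al. \cite{feizi}.

\begin{definition}[Network Maximal Correlation \cite{feizi}]\label{def:nmc}
Let $(X_1,\dots,X_n)$ have distribution $P$, and let $G=(V,E)$ be a graph without self-loops on $V=\{1,\dots,n\}$. Set
\begin{equation}\label{eq:nmc}
\rho_G(P)\triangleq\sup_{\phi_1,\dots,\phi_n}\sum_{(i,j)\in E}\EE_P[\phi_i(X_i)\phi_j(X_j)],
\end{equation}
where the $\phi_i$ are real measurable functions and each $\phi_i(X_i)$ has mean zero and variance one under $P$.
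\end{definition}

MC is the case of a single edge. The result of \cite{feizi} that we treat as its main theorem is the finite sample guarantee, together with the continuity estimate on which it rests. Suppose that the alphabets have at most $K$ symbols. Write $\delta(P)$ for the least marginal probability of a symbol under $P$, and $P^{(m)}$ for the empirical distribution of $m$ i.i.d.\ samples. The two statements are as follows.

\smallskip\noindent
\textbf{Continuity} \cite[Theorem 5]{feizi}\textbf{:} Let $\delta=\min\{\delta(P),\delta(Q)\}>0$. If $\|P-Q\|_\infty\le\gamma\le\delta^{3/2}K^{-n}$, then
\begin{equation}\label{eq:old-cont}
|\rho_G(P)-\rho_G(Q)|\le 8\gamma K^n|E|/\delta^2 .
\end{equation}

\noindent
\textbf{Sample bound} \cite[Theorem 6]{feizi}\textbf{:} Let $\delta(P),\epsilon,\eta>0$. Then $\PP[|\rho_G(P^{(m)})-\rho_G(P)|>\epsilon]\le\eta$ whenever
\begin{equation}\label{eq:old-sample}
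m\ge 2\left(\frac{32|E|K^n}{\epsilon\,\delta(P)^2}\right)^2\log\frac{8n}{\eta}.
\end{equation}

The proof in \cite{feizi} expands the functions in orthonormal bases and bounds the perturbation of normalized joint probability matrices. It then projects and rescales an optimizer to fit the perturbed constraints, and estimates three error terms on each edge.

More direct arguments are known for two variables. Kamath and Anantharam \cite{kamath} prove lower semicontinuity of MC by keeping the functions fixed while the distribution varies. The closest argument to ours that we know is the quantitative one of Yu, Li and Chen \cite[Lemma 3]{yu}. They bound standardized functions pointwise, estimate the changes in five moments, and insert these estimates in the quotient that defines correlation. Their lemma is stated in terms of the least positive joint probability, but the method can be adapted to marginal probabilities and to networks. Matrix methods for bivariate sample complexity are developed by Huang et al. \cite{huang} and by Huang and Xu \cite{huangxu}.

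We also keep the functions fixed, and we use the same pointwise bound as \cite{yu}. Our simplification is to standardize each pair of functions under \emph{whichever distribution gives the smaller product of standard deviations}. The change of normalization then has a favorable sign and can be discarded. There is no need to estimate the change in a mean, in an individual variance, or in a quotient. The other ingredients are familiar. Gnanadesikan and Kettenring \cite{gk} express correlation through the variances of a sum and a difference. The gap between a product of standard deviations and a covariance appears, for another purpose, in \cite[Lemma 10]{yu}. Bounding empirical total variation by a union bound over events is standard; see Weissman et al. \cite{weissman}.

In Section \ref{sec:nmc}, we fix notation. In Section \ref{sec:properties}, we state our two theorems and check that they imply the statements above. Section \ref{sec:gaussian}, which is independent of these theorems, concerns the Gaussian criterion of \cite{feizi}. Section \ref{sec:proofs} contains the proofs.

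\section{Network Maximal Correlation}\label{sec:nmc}

\subsection{Formulation by Pearson's Correlation}
Let $X_i$ take values in $\cX_i$, where $2\le|\cX_i|\le K$, and let
\[
\delta(P)\triangleq\min_i\min_{x\in\cX_i}P(X_i=x).
\]
We assume $E\ne\emptyset$, so $n\ge2$. If some $X_i$ is almost surely constant, as may happen under $P^{(m)}$, then \eqref{eq:nmc} has no feasible point and we set $\rho_G=0$. In all cases $|\rho_G|\le|E|$.

If $\delta(P)>0$, every nonconstant function of $X_i$ has positive variance and can be standardized. Hence
\begin{equation}\label{eq:corr}
\rho_G(P)=\sup_{f_1,\dots,f_n}\sum_{(i,j)\in E}\corr_P\big(f_i(X_i),f_j(X_j)\big),
\end{equation}
where $\corr_P$ is Pearson's correlation and the supremum is over nonconstant $f_i:\cX_i\to\mathbb{R}$. This feasible set does not depend on $P$.

\subsection{Pairwise Total Variation}
Let $\cA$ be the family of subsets of $\cX_1\times\dots\times\cX_n$ that are determined by at most two coordinates. Then $|\cA|\le\binom n2 2^{K^2}$. Define
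\[
d(P,Q)\triangleq\max_{A\in\cA}\big(Q(A)-P(A)\big).
\]
This is the largest total variation distance between corresponding bivariate marginals. It is symmetric, since $\cA$ is closed under complements, and
\begin{equation}\label{eq:norms}
d(P,Q)\le\tfrac12\|P-Q\|_1\le\tfrac12K^n\|P-Q\|_\infty .
\end{equation}
If $h$ is a function of two coordinates and $0\le h\le M$, integrating $Q(h>t)-P(h>t)$ over $0\le t\le M$ gives
\begin{equation}\label{eq:tv}
\EE_Q[h]\le\EE_P[h]+M\,d(P,Q).
\end{equation}

\section{Properties of NMC for Finite Discrete Variables}\label{sec:properties}

\subsection{Continuity of NMC}
\begin{theorem}\label{thm:cont}
If $\delta=\min\{\delta(P),\delta(Q)\}>0$, then
\[
|\rho_G(P)-\rho_G(Q)|\le\frac{2|E|}{\delta}\,d(P,Q).
\]
\end{theorem}
\begin{proof}
See Section \ref{proof:cont}.
\end{proof}

If $\|P-Q\|_\infty\le\gamma$, then by \eqref{eq:norms} the right side is at most $\gamma K^n|E|/\delta$. This improves \eqref{eq:old-cont} by the factor $8/\delta$ and needs no restriction on $\gamma$. At most a factor of two is lost in Theorem \ref{thm:cont}.

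\begin{proposition}\label{prop:tight}
For every $G$ and every $0<\delta\le1/3$, there are distributions $P,Q$ with $\delta(P)=\delta(Q)=\delta$ and
\[
\rho_G(Q)-\rho_G(P)\ge\frac{|E|}{\delta}\,d(P,Q)>0 .
\]
\end{proposition}
\begin{proof}
See Section \ref{proof:tight}.
\end{proof}

\subsection{Sample NMC}
\begin{theorem}\label{thm:sample}
If $\delta(P)>0$, then for all $\epsilon>0$ and $m\ge1$,
\begin{multline}\label{eq:tail}
\PP\big[|\rho_G(P^{(m)})-\rho_G(P)|>\epsilon\big]\\
\le\binom n2 2^{K^2}\exp\left(-\frac{m\epsilon^2\delta(P)^2}{8|E|^2}\right).
\end{multline}
In particular, for $0<\eta<1$ this probability is at most $\eta$ whenever
\begin{equation}\label{eq:sample}
m\ge8\left(\frac{|E|K}{\epsilon\,\delta(P)}\right)^2\log\frac{2n}{\eta}.
\end{equation}
\end{theorem}
\begin{proof}
See Section \ref{proof:sample}.
\end{proof}

Since $K\le K^n$ and $\delta(P)\le1$, condition \eqref{eq:old-sample} implies \eqref{eq:sample} for $0<\eta<1$. The case $\eta\ge1$ is trivial. Thus Theorem \ref{thm:sample} gives \cite[Theorem 6]{feizi} in its full range.

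\section{NMC for Jointly Gaussian Variables}\label{sec:gaussian}

Another principal statement of \cite{feizi} concerns jointly Gaussian variables with zero means, unit variances and correlations $\rho_{ij}$. For signs $s_i\in\{-1,1\}$, put $\lambda_i=\sum_{j\ne i}s_is_j\rho_{ij}$. Theorem 7 of \cite{feizi} asserts that $\phi_i(X_i)=s_iX_i$ is optimal on the complete graph if, for every $i$,
\begin{equation}\label{eq:gauss}
\sum_{j\ne i}\rho_{ij}^2\le\lambda_i\le\sum_{j\ne i}\rho_{ij}.
\end{equation}

This assertion is false. Take $n=4$ and $\rho_{12}=\rho_{34}=1/2$, and let the other four correlations be $-1/10$. The correlation matrix is strictly diagonally dominant, hence positive definite. For $s=(1,1,1,1)$, condition \eqref{eq:gauss} reads $0.27\le0.3\le0.3$. The objective, summed over unordered pairs, is $0.6$. The signs $(1,1,-1,-1)$ give the larger value $1.4$.

The argument in \cite{feizi} seeks to verify a semidefiniteness condition by Gershgorin's theorem, but \eqref{eq:gauss} does not bound the radii $\sum_{j\ne i}|\rho_{ij}|$ by $\lambda_i$. The conclusion does hold if one assumes just the first block of that semidefiniteness condition.

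\begin{proposition}\label{prop:gauss}
Let $L_{ii}=\lambda_i$, and let $L_{ij}=-\rho_{ij}$ for $i\ne j$. If $L$ is positive semidefinite, then $\phi_i(X_i)=s_iX_i$ attains the supremum in \eqref{eq:nmc} on the complete graph.
\end{proposition}
\begin{proof}
See Section \ref{proof:gauss}.
\end{proof}

This is essentially a case of the weighted eigenvalue bound of Guo and Zhang \cite[Corollary 1]{guo}, and the Schur product argument that we use for it is theirs.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:cont}}\label{proof:cont}
\begin{proof}
Write $d=d(P,Q)$. Fix an edge $(i,j)$ and nonconstant functions $f_i,f_j$, and let $r_P,r_Q$ be their correlations under $P,Q$. By \eqref{eq:corr}, it suffices to show that
\begin{equation}\label{eq:edge}
|r_P-r_Q|\le2d/\delta .
\end{equation}
This inequality is symmetric in $P$ and $Q$. We may therefore assume that the product of the standard deviations of $f_i$ and $f_j$ is at least as large under $Q$ as under $P$.

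Let $u,v$ be $f_i,f_j$ standardized under $P$. Their standard deviations $\sigma,\tau$ under $Q$ then satisfy $\sigma\tau\ge1$. Also $u^2,v^2\le1/\delta$ pointwise, because $\EE_P[u^2]=\EE_P[v^2]=1$ and every symbol has probability at least $\delta$. For either choice of sign,
\begin{align*}
2(1\pm r_Q)&\le(\sigma-\tau)^2+2\sigma\tau(1\pm r_Q)\\
&=\var_Q(u\pm v)\\
&\le\EE_Q[(u\pm v)^2]\\
&\le2(1\pm r_P)+4d/\delta ,
\end{align*}
where the last step is \eqref{eq:tv} with $h=(u\pm v)^2\le4/\delta$. The two signs together give \eqref{eq:edge}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sample}}\label{proof:sample}
We use Hoeffding's inequality \cite{hoeffding} for a binomial proportion: for a fixed event $A$ and $t>0$,
\[
\PP[P^{(m)}(A)-P(A)>t]\le e^{-2mt^2}.
\]
\begin{proof}
Since $|\rho_G|\le|E|$, we may assume $\epsilon\le2|E|$. Put $t=\epsilon\,\delta(P)/(4|E|)\le\delta(P)/2$. If $d(P,P^{(m)})\le t$, then $\delta(P^{(m)})\ge\delta(P)-t\ge\delta(P)/2$, so Theorem \ref{thm:cont} gives
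\[
|\rho_G(P^{(m)})-\rho_G(P)|\le4|E|t/\delta(P)=\epsilon .
\]
By a union bound over $\cA$, the probability that $d(P,P^{(m)})>t$ is at most $|\cA|e^{-2mt^2}$. This proves \eqref{eq:tail}. Under \eqref{eq:sample}, the right side of \eqref{eq:tail} is at most $(2n)^{K^2}(\eta/2n)^{K^2}\le\eta$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:tight}}\label{proof:tight}
\begin{proof}
On $\{-1,0,1\}$, let $p(\pm1)=\delta$ and $p(0)=1-2\delta$. Let $P=p^{\otimes n}$, so that $\rho_G(P)=0$. With $a=n^{-2}$, put
\[
Q(x)=P(x)\Big(1+a\sum_{i<j}x_ix_j\Big).
\]
Since $p$ has mean zero, $Q$ is a distribution with univariate marginals $p$ and bivariate marginals $p(x_i)p(x_j)(1+ax_ix_j)$. Hence $d(P,Q)=2a\delta^2$. On each edge,
\[
\corr_Q(X_i,X_j)=\frac{a(2\delta)^2}{2\delta}=\frac{d(P,Q)}{\delta}.
\]
Taking every $f_i$ to be the identity in \eqref{eq:corr} gives the claim.
\end{proof}

\subsection{Proof of Proposition \ref{prop:gauss}}\label{proof:gauss}
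\begin{proof}
The normalized Hermite polynomials $(H_k)_{k\ge0}$ form an orthonormal basis for the standard Gaussian measure, with $H_0=1$ and $\EE[H_k(X_i)H_l(X_j)]=\rho_{ij}^k\mathbf{1}\{k=l\}$ \cite{lancaster}. A feasible $\phi_i$ therefore has an expansion $\sum_{k\ge1}a_{ik}H_k$ with $\sum_ka_{ik}^2=1$. With $\rho_{ii}=1$ and $0^0=1$,
\[
\sum_i\lambda_i-\sum_{i\ne j}\EE[\phi_i\phi_j]
=\sum_{k\ge1}\sum_{i,j}a_{ik}a_{jk}L_{ij}\rho_{ij}^{k-1},
\]
where the series converges absolutely by Cauchy--Schwarz. By Schur's theorem, entrywise products of positive semidefinite matrices are positive semidefinite. Each inner sum is thus nonnegative. The left side vanishes for $\phi_i(X_i)=s_iX_i$, so this choice is optimal.
\end{proof}

\section{Discussion and Conclusion}

\subsection{Other Objective Functions}
Inequality \eqref{eq:edge} holds for every pair of nonconstant functions, whatever the sign of their correlation. Theorems \ref{thm:cont} and \ref{thm:sample} therefore hold, with the same proofs, for the absolute NMC of \cite{feizi}, in which each term of \eqref{eq:nmc} is replaced by its absolute value. Moreover, on the event $d(P,P^{(m)})\le t$ of Section \ref{proof:sample}, the empirical and true objectives in \eqref{eq:corr} differ by at most $\epsilon$ for all $f_1,\dots,f_n$ at once. The guarantee thus also covers the objective value at a local optimum computed from the sample.

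\subsection{Conclusion}
Continuity of NMC reduces to a symmetric inequality for one Pearson correlation. Using the symmetry to choose the normalization leaves a single bounded function, $(u\pm v)^2$, whose expectation must be compared under the two distributions. Only bivariate marginals enter this comparison, which removes the exponential dependence on $n$ from the sample bound. We do not claim that the sample size in \eqref{eq:sample} is optimal.

\end{document}
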